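# Global synchronization and false locking of a sensorless wind turbine rectifier with an ideal current loop

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a sensorless rectifier, the estimated back electromotive force (BEMF) orients the current, and parameter errors feed this current back into the estimate. This article asks when the observer can lock onto the rectifier's own current instead of the rotor. The observer of Prévost et al. is studied with ideal sliding, an ideal current loop, and constant speed and current amplitude. Suppose that the resistive and inductive error voltages are at most one half and one quarter of the BEMF. We prove that the loop is Globally Asymptotically Stable (GAS) for all observer gains if and only if the inductance is exact or neither parameter is overestimated. With an exact resistance and an underestimated inductance, the loop is GAS for all gains whenever an operating point exists. If the resistance is overestimated and the inductance underestimated, however slightly, some gains produce a stable false lock with almost no mean torque.

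**Index Terms**—Permanent Magnet Synchronous Generator (PMSG), sensorless control, parameter uncertainty, global stability, false lock.

## I. Introduction

Small wind turbines are often installed with a poorly known generator and cable. Prévost, Léchappé, Delpoux and Brun [1] showed experimentally that a sensorless active rectifier tolerates large resistance and inductance errors, and they suggested running it with generic parameter values. In their equilibrium model, the resistance error has no effect and the sign of the inductance error does not affect the torque.

Whether this equilibrium is reached is a separate question. The global stability theorems for the current controller [1], [2] are written in the true rotor frame. The convergence proof of the observer [3] assumes exact parameters, and the general case is left aside in [1]. With wrong parameters, the observer receives a voltage created by the current that it orients. This voltage rotates with the estimate, whatever the rotor does.

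Related effects have been studied for other estimators. Domains of convergence and limit cycles of BEMF methods were examined on reduced models in [4], [5]. The sensitivity of flux observers to parameter errors is analyzed in [6], [7]. The controller of [8] adapts the resistance and takes the inductance as known.

The closest results concern converters on weak grids, where the line impedance plays the part of the parameter error and an ideal current loop is a usual assumption [9]. The second-order Phase-Locked Loop (PLL) has a saddle point, and Lyapunov functions give estimates of its region of attraction [10]. Suspending the frequency adaptation during faults improves its behavior [11], and a similar remedy exists for Frequency-Locked Loops (FLLs) [12]. Almost global synchronization was obtained in [13] with an additional observer that requires the exact impedance. The observer of [1] has the structure of a three-phase FLL [14]. We know of no global result for this third-order loop with an unknown impedance.

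This article determines which parameter errors are safe for every tuning, under the idealizations of Section II. The first contribution is a necessary and sufficient sign condition, valid in an explicit range of errors that contains those tested in [1]. The second is global stability up to the static limit when the resistance is exact and the inductance underestimated. The third is a proof that false locking and runaway of the speed estimate do occur.

Section II derives the model. Section III states the stability results, and Section IV describes the loss of synchronization. Section V applies them to the turbine of [1].

## II. Modelling of the sensorless loop

### A. Generator and observer

Vectors of the $\alpha$–$\beta$ frame are written as complex numbers. The non-salient PMSG obeys

$$L\frac{di}{dt}=v-Ri-e,\qquad e=j\phi_f\omega_e\exp(j\theta_e),\tag{1}$$

where $\phi_f$ is the magnet flux and $\theta_e,\omega_e$ are the electrical angle and speed. The sliding mode observer of [1] uses $R_o=R+\delta_R$ and $L_o=L+\delta_L$. In sliding mode, its equivalent output is

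$$z=v-R_oi-L_o\frac{di}{dt}=e-\delta_Ri-\delta_L\frac{di}{dt}.\tag{2}$$

This signal drives the BEMF and speed observer, with gains $l_2,l_3>0$:

$$\frac{d\hat e}{dt}=j\hat\omega_e\hat e-l_2(\hat e-z),\qquad \frac{d\hat\omega_e}{dt}=l_3\operatorname{Im}(\bar{\hat e}z).\tag{3}$$

### B. Current control

**Assumption 1.** Sliding is ideal, and the currents equal their references $\hat i_d=0$, $\hat i_q=-I$ in the estimated frame. Thus

$$i=-I\,\hat e/|\hat e|.\tag{4}$$

At $\hat e=0$, this law is understood in Filippov's sense, that is, $|i|\le I$.

**Assumption 2.** The speed $\omega_e>0$ and the amplitude $I>0$ are constant.

### C. Normalized model

Let $E=\phi_f\omega_e$. A dot denotes differentiation with respect to $\tau=l_2t$. Define

$$y=\frac{\hat e}{e},\qquad u=-\frac{Ei}{Ie},\qquad \nu=\frac{\hat\omega_e-\omega_e}{l_2},$$

$$r=-\frac{\delta_RI}{E},\qquad X=-\frac{\delta_LI}{\phi_f},\qquad \mu=\frac{l_2X}{\omega_e},\qquad \gamma=\frac{l_3E^2}{l_2^2}.$$

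Positive $r$ and $X$ correspond to underestimated parameters. With $\eta=y+\mu u$, Eqs. (2)–(4) give

$$\dot\eta=(j\nu-1)y+1-(r+jX)u.\tag{5}$$

Write $y=\rho\exp(j\varphi)$, so that $\varphi$ is the misalignment of the frames. Set $M=\rho+\mu$ and $G(\varphi)=\sin\varphi+X$. For $\rho>0$ and $M>0$,

$$\begin{aligned}\dot\rho&=\cos\varphi-r-\rho,\\ M\dot\varphi&=\rho\nu-G,\\ \dot\nu&=-\gamma\rho(G+\mu\dot\varphi)=-\gamma\rho^2(G+\mu\nu)/M.\end{aligned}\tag{6}$$

If $\mu>0$, then $u=\eta/\max(|\eta|,\mu)$, and the loop is a locally Lipschitz system with state $(\eta,\nu)\in\mathbb C\times\mathbb R$. On the disc $|\eta|\le\mu$, one has $y=0$ and $\dot\nu=0$. If $\mu=0$, the loop is a differential inclusion with state $(y,\nu)$. Global stability refers to these whole state spaces. If $\mu<0$, only Eq. (6) will be used.

## III. Global synchronization

### A. Problem statement

Let $C=\sqrt{1-X^2}$. If $r^2+X^2<1$, Eq. (6) has exactly one equilibrium with $\rho>0$. We call it the *operating point*:

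$$\rho^*=C-r,\qquad \varphi^*=-\arcsin X,\qquad \nu=0.\tag{7}$$

It gives $i_d=\delta_LI^2/\phi_f$, as found in [1]. The characteristic polynomial of the linearization is

$$(\lambda+1)\left[(\rho^*+\mu)\lambda^2+(C+\gamma\mu\rho^{*2})\lambda+\gamma C\rho^{*2}\right].\tag{8}$$

Hence the operating point is locally exponentially stable when $\delta_L\le0$, for either sign of $\delta_R$. The problem is to decide when it attracts every solution.

### B. Stability conditions

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$|\delta_R|I\le E/2,\qquad |\delta_L|I\le\phi_f/4.\tag{9}$$

*The operating point is GAS for all $l_2,l_3>0$ if and only if*

$$\delta_L=0\qquad\text{or}\qquad(\delta_L<0\ \text{ and }\ \delta_R\le0).\tag{10}$$

With an exact resistance, the bound on the inductance error can be replaced by the best possible one.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\delta_R=0$ and $\delta_L<0$. If $|\delta_L|I<\phi_f$, the operating point is GAS for all $l_2,l_3>0$. Otherwise, there is no equilibrium with $\hat e\ne0$.*

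All proofs are given in the Appendix.

**Remark 1.** If $\rho$ were frozen, Eq. (6) would be the PLL model of [10], whose energy is replenished at each backward cycle slip. The main step of the proof shows that the amplitude dynamics allow only finitely many such slips.

**Remark 2.** Eq. (2) is also the terminal voltage of a source $e$ that supplies the current $-i$ through a resistance $-\delta_R$ and an inductance $-\delta_L$. Theorem 2 therefore applies to an ideally current-controlled rectifier synchronized by (3) on a purely inductive grid.

Assumption 2 can be relaxed to slow variations, such as those of a heavy rotor with a rate-limited torque reference.

**Corollary 1.** *Let Assumption 1 hold, with $\delta_L<0$ and $\delta_R\le0$. Let $\mathcal P$ be a compact set of positive pairs $(\omega_e,I)$ for which Theorem 1 or 2 gives GAS. Fix the gains, a bounded set of initial states and $\epsilon>0$. There exist $T,\zeta>0$ with the following property. If $(\omega_e,I)$ stays in $\mathcal P$ and varies at a rate at most $\zeta$, the state is within $\epsilon$ of the instantaneous operating point for all $t\ge T$.*

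## IV. Analysis of the loss of synchronization

If $\delta_R>0$, the signal $z$ contains the term $\delta_RI\hat e/|\hat e|$, which sustains the estimate without help from the rotor. An inductance error then shifts the frequency of this self-sustained oscillation.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) False lock. Let $\delta_R>0$ and $\delta_L<0$. Fix $\kappa>0$, and take $l_2=\varepsilon\omega_e$ and $l_3=\kappa\varepsilon/\phi_f^2$. For all sufficiently small $\varepsilon>0$, Eq. (6) has an exponentially stable periodic orbit on which*

$$|\hat e|=\delta_RI+O(\varepsilon),\qquad \hat\omega_e=O(\varepsilon),$$

*and the mean generator torque is $O(\varepsilon)$.*

*(b) Runaway. If $\delta_R>l_2\delta_L>0$, then for every $l_3>0$ there is a nonempty open set of initial states from which $\hat\omega_e\to+\infty$.*

**Remark 3.** If (9) holds, the false lock coexists with a locally stable operating point. Neither an equilibrium calculation nor a linearization reveals it.

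## V. Results and discussion

The turbine of [1] has 8 pole pairs, $R=0.42\ \Omega$, $L=1$ mH and $\phi_f=0.11$ Wb. Along its optimal torque curve, up to the current limit of 20 A,

$$RI/E<0.18,\qquad LI/\phi_f<0.19.$$

Condition (9) thus holds for all $|\delta_R|\le R$ and $|\delta_L|\le L$. Table I classifies the six scenarios tested in [1].

**Table I.** Scenarios of [1] under Assumptions 1 and 2.

| $\delta_L$ | $\delta_R$ | Behavior | Source |
|---|---|---|---|
| $0$ | $0$ or $R$ | GAS for all gains | Theorem 1 |
| $L$ | $0$ or $-0.8R$ | Unstable for some gains | Eq. (8) |
| $L$ | $R$ | Runaway solutions if $l_2<420\ \mathrm s^{-1}$ | Theorem 3(b) |
| $-0.8L$ | $R$ | False lock for some small gains | Theorem 3(a) |

With the gains $l_2=100$ and $l_3=10$ of [1], the polynomial (8) is Hurwitz in all six cases, in agreement with the experiments. Nevertheless, the model with $(\delta_L,\delta_R)=(L,R)$ is not GAS at these gains.

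The results also indicate how to choose generic parameters. Suppose that $R$ and $L$ are known only to lie in intervals of positive length, narrow enough for (9). Among the values in these intervals, $R_o=R_{min}$ and $L_o=L_{min}$ is the only choice that is GAS for every admissible machine and every tuning. By Eq. (7), lowering $R_o$ costs no steady-state torque.

## VI. Conclusion

Under Assumptions 1 and 2 and the bounds (9), the signs of the parameter errors decide whether the observer finds the rotor for every tuning and every initial state. The resistance error, which has no effect on the steady-state currents, can create a second attractor.

The constants in (9) are not claimed to be optimal. It remains open whether $r,X\ge0$ and $r^2+X^2<1$ always suffice. Finite current bandwidth, voltage saturation and fast torque feedback are not covered.

## Appendix

### Proof of global convergence for $\delta_L<0$, $\delta_R\le0$

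Let $\mu,\gamma>0$ be arbitrary. Two cases are treated together:

- **Case A:** $0<X\le1/4$ and $0<r\le1/2$.
- **Case B:** $0<X<1$ and $r=0$.

We construct an energy $V$ that can increase only at cycle slips. A second function $F$ limits the number of slips while $\nu<0$. It also shows that their effect on $V$ has disappeared by the time $\nu$ returns to zero.

#### 1) Notation and scalar inequalities

Write $x^+=\max(x,0)$, $f=\cos\varphi$, $\alpha=\arcsin X$, $\beta=\arccos r$ and $\varphi_\pm=\alpha\pm\pi$. The angle $\varphi=\arg\eta$ is taken in $[\varphi_-,\varphi_+)$. Then $G<0$ on $(\varphi_-,\varphi^*)$ and $G>0$ on $(\varphi^*,\varphi_+)$. Define

$$\Phi(\varphi)=\int_{\varphi^*}^{\varphi}G,\qquad h=\Phi(\varphi_-)=2\Phi(-\pi/2),\qquad c=\frac{h}{2(1-X)},\qquad \rho_1=c-r.$$

Let $\varphi_1=\varphi^*-4X/3$ in Case A and $\varphi_1=\varphi^*$ in Case B. In both cases,

$$c\,(\varphi_1+\pi/2)\ge1-X.\tag{11}$$

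In Case A, $h/2=C-X(\pi/2-\alpha)\ge1-\pi X/2$, so $c\ge4/5$. Then (11) follows from $\alpha+X/12<0.28<\pi/2-5/4$. Moreover,

$$2\rho_1>1-r,\qquad \varphi_1>-\pi/3\ge-\beta,\qquad G(\varphi_1)\le-X/2.\tag{12}$$

In Case B, let $\vartheta=\pi/2-\alpha$. Concavity of $-G$ on $[-\pi/2,\varphi^*]$ gives $c\ge\vartheta/2$. Hence $c\vartheta\ge1-\cos\vartheta$, which is (11), and $2\rho_1\ge\vartheta\ge C$.

Solutions are bounded, because $\dot\rho\le1-r-\rho$ and $|\nu|$ cannot increase when $|\nu|\ge2/\mu$. In Case A, we shift time so that $\rho\le2\rho_1$ for all $\tau\ge0$.

**Lemma 1.** *On $[\varphi_-,\varphi_+]$, the function $D_1=G^2-f\Phi$ is positive except at $\varphi^*$, where it vanishes. The function $D_2=G^2-(c-f)(h-\Phi)$ is nonnegative, and it is positive on $(\varphi_-,\pi/2]$.*

*Proof.* The claim on $D_1$ is immediate where $f\le0$. On $(-\pi/2,\pi/2)$, one has $D_1''=f^2+f\Phi>0$, and $D_1$ has a double zero at $\varphi^*$.

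Since $h-\Phi=f+C-X(\varphi-\varphi_-)$,

$$D_2'=(f+c)G-(h-\Phi)\sin\varphi,\qquad D_2''=f\,[X(\varphi-\varphi_-)+c-C].$$

Also $D_2(\varphi_-)=D_2'(\varphi_-)=D_2'(-\pi/2)=0$. By Rolle's theorem, the increasing bracket vanishes in $(\varphi_-,-\pi/2)$. Therefore $c<C$, and $D_2'>0$ on $(\varphi_-,\pi/2]$ except at $-\pi/2$.

On $[\pi/2,\pi]$, use $G^2\ge(1-f)(1+f)$, $0<c-f\le1-f$ and $h-\Phi\le1+f$. On $[\pi,\varphi_+]$, one has $h-\Phi<0<c-f$. ∎

#### 2) Passages through the disc

A *visit* is a maximal time interval on which $|\eta|<\mu$.

**Lemma 2.** *Every visit ends and is followed by an interval with $\rho>0$. Visits do not accumulate in finite time. If a visit starts at angle $\varphi_{in}$ and ends at angle $\varphi_0$, then $\Phi(\varphi_0)\le\Phi(\varphi_{in})$. The corresponding values of $G$ satisfy either $G_0\le G_{in}^+$ or, in Case A only,*

$$0<G_0\le\min\left(X/2,\ G_{in}^++4rX/3\right),\qquad \varphi_0\in(\varphi^*,0).\tag{13}$$

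*Proof.* In the disc, $\mu\dot u=1-(r+jX)u$. Thus $a=\operatorname{Re}u$ satisfies $\mu\dot a\ge1-X-ra\ge1-X-r>0$, and the visit ends.

The derivative of $|\eta|$ is $f-r|u|-\rho$, which equals $f-r$ on the circle. When it vanishes there, $\varphi=\pm\beta$ and its own derivative is $G\sin\varphi/\mu>0$. Contacts with the circle are therefore isolated, and tangencies occur from outside. In particular, $|\varphi_0|\le\beta\le|\varphi_{in}|$.

The function $\tilde G=\operatorname{Im}u+X(1+|u|^2)/2$ equals $G$ on the circle, and

$$\mu\dot{\tilde G}=-r\tilde G+rX(1-|u|^2)/2.$$

In Case B, this gives $G_0=G_{in}$. In Case A, it gives $G_0\le\max(G_{in},X/2)$ and

$$G_0-G_{in}^+\le\frac{rX}{2}\int_{-1}^1\frac{1-a^2}{3/4-ra}\,da=\frac{rX}{2}\int_0^1\frac{\frac32(1-a^2)}{\frac9{16}-r^2a^2}\,da\le\frac{4rX}{3}.$$

This proves the alternative.

If $\varphi_{in}\ge\beta$, the inequality on $\Phi$ follows from $\Phi(\beta)\ge\Phi(-\beta)$. If $\varphi_{in}\le-\beta$, then $G_{in}\le0$. Either $\varphi_0\in[-\beta,\varphi^*]$, where $\Phi$ decreases, or (13) holds. In the latter case, we conclude with $\Phi(-\beta)-\Phi(0)=1-r-X\beta>0$. ∎

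#### 3) Energy between slips

A *slip* is an instant at which $\rho>0$, $\varphi=\varphi_-$ and $\nu<0$. For $|\eta|\ge\mu$, define

$$W=\frac{\nu^2}{2\gamma}+(\rho+2\mu)\Phi,\qquad V=W-h\min(\rho,\rho_1).$$

The function $W$ is the usual PLL energy [10] with an amplitude-dependent weight. By Eq. (6),

$$\dot W=-G^2-\mu M\dot\varphi^2+(f-r-\rho)\Phi\le-D_1.\tag{14}$$

For $\rho<\rho_1$, one has $\dot V\le-G^2+(\rho+r-f)(h-\Phi)$. This is at most $-D_2$ if $\Phi\le h$, and at most $-G^2+f^+\Phi\le0$ otherwise. Hence, almost everywhere,

$$\dot V\le0,\qquad\text{and}\qquad \dot V\le-\min(D_1,D_2)\ \text{ where }\Phi\le h.\tag{15}$$

Crossing $\varphi_+$ with $\nu>0$ makes $V$ and $W$ jump downwards. The rays $G=\nu=0$ are invariant while $\rho>0$. Visits do not increase $V$ or $W$, by Lemma 2. Consequently, at times outside the open disc, both functions are nonincreasing except immediately after a slip.

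#### 4) A second function for $\nu<0$

Set $N=-\nu>0$, $\sigma=-\dot\varphi$ and $K=MG+N\rho^2/2$. For $|\eta|\ge\mu$, Eq. (6) gives

$$M\sigma=\rho N+G,\qquad M\dot N=\gamma\rho^2(G-\mu N),\qquad \dot K=-(\rho+r)M\sigma+\tfrac12\rho^2\dot N.\tag{16}$$

Note that $K>0$ implies $\sigma>0$. Define

$$A(s)=\frac{\mu\exp(s/\mu)}{s+\mu}\ge1,\qquad F(K,N)=\max_{s\ge0}A(s)\left(K^+-\tfrac12Ns^2\right).$$

The function $F$ is continuous, homogeneous of degree one and nondecreasing in $K$. It is positive if $K>0$ and zero otherwise.

For $K>0$ and $s>0$, the $s$-derivative of the maximized expression has the sign of $K-N(s^2/2+\mu s+\mu^2)$. This quantity decreases in $s$, so the maximizer $\bar s$ is unique. At $s=\rho$, it equals $M(G-\mu N)$. Thus $\bar s\ge\rho$ when $G\ge\mu N$, and $\bar s\le\rho$ when $G\le\mu N$. In both cases $(\rho^2-\bar s^2)\dot N\le0$. Differentiation at the maximizer yields

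$$\dot F\le-A(\bar s)\,\mu(\rho+r)\sigma\qquad(K>0).\tag{17}$$

Hence $F$ is nonincreasing between visits.

For $K>0$, we also use

$$\Gamma=\frac{F}{A(\bar s)}=\min_{s\ge0}\frac{\mu}{s+\mu}\left[K+N\left(\tfrac12s^2+\mu s\right)\right].$$

Differentiation in $s$ shows that this minimum is attained at the same $\bar s$, with value $K-N\bar s^2/2$. When $G\le\mu N$, one has $\dot N\le0$ and $\bar s\le\rho$, so

$$\dot\Gamma\le-\mu(\rho+r)\sigma.\tag{18}$$

**Lemma 3.** *Let $\tau_a$ be a slip and let $\nu<0$ on $[\tau_a,\tau]$. If $\rho(\tau)>0$ and $\varphi(\tau)\in[\varphi_-,\varphi_1]$, then $F(\tau)\le F(\tau_a)$.*

*Proof.* During a visit, $N$ has a constant value $N_0$, and $K=\mu G$ at both ends. So only a visit satisfying (13) can increase $F$. Consider such a visit, ending at $\tau_0$.

One has $\dot\varphi<0$ on $(\varphi^*,0]$, and no visit starts with $|\varphi|<\beta$. The solution therefore reaches $\varphi_1$ at a first time $\tau_1\le\tau$, before any new visit. It suffices to prove that

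$$F(\tau_1)\le F(\mu G_{in}^+,N_0).\tag{19}$$

Assume $F(\tau_1)>0$. Then $K>0$ and $\sigma>0$ on $[\tau_0,\tau_1]$, and $f$ is positive and decreasing there. The function $G-\mu N$ is negative at $\tau_1$ and has derivative $-f\sigma<0$ at its zeros. Let $\tau_p\ge\tau_0$ be the first time at which it is nonpositive. It remains so until $\tau_1$. A subscript $p$ denotes values at $\tau_p$, where $\bar s=\rho_p$.

By (17) and (18), the function $\max(F/A(\rho_p),\Gamma)$ has derivative at most $-\mu(\rho+r)\sigma$ almost everywhere on $[\tau_p,\tau_1]$. Indeed, its first entry is the larger one only when $A(\bar s)\ge A(\rho_p)$. Its value at $\tau_p$ is $H_p$, where $H=MG$. Therefore

$$\frac{F(\tau_1)}{A(\rho_p)}\le H_p-\mu\int_{\tau_p}^{\tau_1}(\rho+r)\sigma\,d\tau.\tag{20}$$

To bound $H_p$, we use

$$\dot H=-(\rho+r)M\sigma-N\rho\dot\rho=-(\rho+r)G-\rho Nf.\tag{21}$$

Suppose that $\dot\rho<0$ somewhere in $[\tau_0,\tau_p]$. Since $\ddot\rho+\dot\rho=\dot f<0$, it stays negative until $\tau_1$, so $\rho+r>f$ on $[\tau_p,\tau_1]$. The integral in (20) is then at least $G_p-G(\varphi_1)\ge X/2$, by (12). The second form of (21) gives $H_p\le\mu G_0\le\mu X/2$. This contradicts $F(\tau_1)>0$.

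Thus $\dot\rho\ge0$ on $[\tau_0,\tau_p]$, where also $N\ge N_0$. The first form of (21) gives

$$H_p\le\mu G_0-\tfrac12N_0\rho_p^2-\mu r(\varphi_0-\varphi_p).$$

Insert this in (20), and use (13) and $\varphi_0-\varphi_1\ge4X/3$. We obtain $F(\tau_1)\le A(\rho_p)(\mu G_{in}^+-N_0\rho_p^2/2)$, which implies (19). ∎

#### 5) Energy after a sequence of slips

**Lemma 4.** *Let $\tau_a$ be a slip, let $\nu<0$ on $[\tau_a,\tau_b)$, and let $\nu(\tau_b)=0$. Then $V(\tau_b)\le V(\tau_a)$.*

*Proof.* Subscripts $a,b$ denote values at $\tau_a,\tau_b$. Where $G\ge0$ or $\rho=0$, one has $\dot N\ge-\gamma\rho^2N$. So $\tau_b$ is a limit of times with $\rho>0$ and $G<0$. Hence $|\eta_b|\ge\mu$ and $\varphi_b\in[\varphi_-,\varphi^*]$.

On this arc, the function $U=V-\nu^2/(2\gamma)$ satisfies $U\le2\mu h+h(\rho-\rho_1)^+$, with equality at $\varphi_-$. Moreover,

$$U\le2\mu h\quad\text{if }\varphi=\varphi^*,\text{ or if }\varphi\in[-\pi/2,\varphi^*]\text{ and }\rho\le2\rho_1.\tag{22}$$

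The claim follows at once, unless $\rho_b>\max(\rho_1,\rho_a)$ and one of the following holds:

- (i) $\rho_b>2\rho_1$, which is possible only in Case B;
- (ii) $\varphi_b<-\pi/2$.

In both situations, $\dot\rho(\tau_b)<0$. Also $\varphi_b\in(\varphi_-,\varphi_1)$, by invariance of the rays $G=\nu=0$. Let $(\tau',\tau_b)$ be the maximal interval on which $\rho>\rho_b$ and $\varphi\in(\varphi_-,\varphi_1)$. Primes denote values at $\tau'$. Just after any slip, $\varphi$ is close to $\varphi_+$. Hence $\tau'>\tau_a$ and $\varphi'\ne\varphi_-$. It follows that either $\varphi'=\varphi_1$, or $\rho'=\rho_b$ and $\cos\varphi'\ge\rho_b+r$. We claim that

$$\varphi'=\varphi_1,\qquad K'\ge\tfrac12N'\rho_b^2.\tag{23}$$

In situation (i), $\rho_b>C\ge\cos\varphi'$. Thus $\varphi'=\varphi_1=\varphi^*$, where $G=0$, and (23) holds.

In situation (ii), either alternative gives $\varphi'>-\pi/2$. Since $\dot N<0$ on $(\tau',\tau_b)$, Eq. (16) gives

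$$\frac{d}{d\tau}\left(K-\tfrac12N\rho_b^2\right)\le w(\rho)\dot\varphi,\qquad w(\rho)=(\rho+r)(\rho+\mu).$$

Fix $s>\rho_b$ and consider a component of $\{\rho>s\}$ in $(\tau',\tau_b)$. At its right end, $\cos\varphi\le s+r$. At its left end, either $\cos\varphi\ge s+r$ or $\varphi=\varphi_1$. The cosine increases on $[\varphi_-,\varphi_1]$, so the integral of $\dot\varphi$ over this component is nonpositive. Integration over $s$ against the positive measure $dw(s)$ gives

$$\int_{\tau'}^{\tau_b}w(\rho)\dot\varphi\,d\tau\le w(\rho_b)(\varphi_b-\varphi').$$

Since $G_b\ge X-1$ and $\rho_b+r>c$, we deduce that

$$K'-\tfrac12N'\rho_b^2\ge M_b\left[G_b+(\rho_b+r)(\varphi'-\varphi_b)\right]>M_b\Lambda(\varphi'),\tag{24}$$

where $\Lambda(\varphi)=X-1+c(\varphi+\pi/2)$. Now $\Lambda(-\pi/2)=G(-\pi/2)$, and $\Lambda(\varphi_1)\ge0\ge G(\varphi_1)$ by (11). Convexity of $G$ gives $\Lambda\ge G$ on $[-\pi/2,\varphi_1]$. If $\rho'=\rho_b$, the left side of (24) equals $M_bG(\varphi')$, a contradiction. Thus $\varphi'=\varphi_1$, and (24) proves (23).

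Lemma 3, Eq. (23) and homogeneity now give

$$N'F(\rho_a^2/2,1)\le F(\tau')\le F(\tau_a)=N_aF(\rho_a^2/2,1).$$

Hence $N'\le N_a$. There is no slip in $[\tau',\tau_b]$, so (22) yields

$$V(\tau_b)\le V(\tau')\le\frac{N_a^2}{2\gamma}+2\mu h\le V(\tau_a).\qquad∎$$

#### 6) Convergence

Follow the solution backwards from a slip. While $\varphi\in(\varphi_-,-\pi/2]$, the quantities $\rho$, $N$ and $F$ do not decrease in backward time. They stay positive, so $\sigma>0$. Every slip, except possibly the first, is therefore immediately preceded by a monotone passage from $-\pi/2$ to $\varphi_-$ with $\nu<0$ and $\rho>0$.

Fix a compact interval of positive length inside $(\varphi_-,-\pi/2)$. Crossing it takes a time bounded below, because $\dot\varphi$ is bounded. During the crossing, $\rho>|G|/N$ is also bounded below. By Lemma 1, (15) and (17), each passage lowers both $V$ and $F$ by at least some $\delta>0$, which depends only on the solution. In particular, slips do not accumulate in finite time.

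By Lemma 3, $F$ drops by at least $\delta$ between consecutive slips in one maximal interval with $\nu<0$. Each such interval thus contains finitely many slips. By Lemma 4, $V$ drops by at least $\delta$ between the first slips of successive intervals that contain slips. Since $V\ge-h\rho_1$, the total number of slips is finite.

After the last slip, $W\ge0$ is nonincreasing. By (14), $D_1$ is integrable over the times at which $\rho>0$. Every limit point with $\rho>0$ therefore has $\varphi=\varphi^*$.

By Lemma 2, a solution contained in the limit set has $\rho>0$ on some interval. There $\varphi\equiv\varphi^*$, hence $\nu=0$, and this solution converges to (7). The limit set is closed, so it contains the operating point. This point is locally exponentially stable by (8), and the original solution converges to it. ∎

### Proof of Theorems 1 and 2

An equilibrium with $\rho>0$ requires $\sin\varphi=-X$ and $\rho=\cos\varphi-r$. This is impossible if $r=0$ and $X\ge1$. Together with Case B, this proves Theorem 2.

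In Theorem 1, Cases A and B give sufficiency for $\delta_L<0$. For $\delta_L=0$, we use a weighted form of the standard Lyapunov function of the observer [3]:

$$V_0=\tfrac12|y-\rho^*|^2+\frac{\rho^*\nu^2}{2\gamma},\qquad \rho^*=1-r.$$

Here $\dot\nu=-\gamma\operatorname{Im}y$, and

$$\dot V_0=-|y-\rho^*|^2-r\operatorname{Re}\left[(\bar y-\rho^*)(u-1)\right].$$

The real part equals $(|y|+\rho^*)(1-\operatorname{Re}u)\ge0$. It is at most $2|y-\rho^*|^2/\rho^*$, because

$$\rho^*|u-1|\le|\rho^*u-y|+|y-\rho^*|\le2|y-\rho^*|.$$

For $|r|\le1/2$, this gives $\dot V_0\le-|y-\rho^*|^2/3$. Stability follows, and Barbalat's lemma gives $y\to\rho^*$. The system is smooth near $y=\rho^*$, so invariance of the limit set forces $\nu\to0$.

Conversely, suppose that (10) fails. If $\delta_L>0$, choose $l_2$ so small that $\rho^*+\mu>0$. Then choose $l_3$ so large that $C+\gamma\mu\rho^{*2}<0$. The operating point is unstable by (8), through the same negative damping as in a PLL [10]. If $\delta_L<0$ and $\delta_R>0$, Theorem 3(a) gives a solution that does not converge. ∎

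### Proof of Theorem 3

(a) Here $r<0<X$, $\mu=\varepsilon X$ and $\gamma=\kappa/\varepsilon$. Let $x=\hat\omega_e/l_2$ and $q=(\rho x-\sin\varphi)/M$. Eq. (6) becomes

$$\dot\varphi=q-1/\varepsilon,\qquad \dot x=-\gamma\rho(\sin\varphi+\mu q).$$

The variable $\xi=x+\kappa\rho\cos\varphi$ satisfies $\dot\xi=\kappa(\dot\rho\cos\varphi-\rho qG)$, which contains no term of order $1/\varepsilon$. With $s=-\varphi$ as the independent variable,

$$\frac{d}{ds}(\rho,\xi)=\frac{\varepsilon}{1-\varepsilon q}\,(\dot\rho,\dot\xi).$$

On compact subsets of $\{\rho>0\}$ and for small $\varepsilon$, this system is smooth and $2\pi$-periodic in $s$. At $\varepsilon=0$, one has $\rho q=\rho\xi-\kappa\rho^2\cos\varphi-\sin\varphi$. The averaged system is therefore

$$\frac{d\rho}{ds}=\varepsilon(|r|-\rho),\qquad \frac{d\xi}{ds}=\varepsilon\kappa(1-X\rho\xi).$$

Its equilibrium $(|r|,1/(X|r|))$ has eigenvalues $-\varepsilon$ and $-\varepsilon\kappa X|r|$.

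The periodic averaging theorem [15, Th. 10.4] states that an exponentially stable equilibrium of the averaged system yields, for small $\varepsilon$, an exponentially stable periodic solution within $O(\varepsilon)$ of it. On this solution, $\rho=|r|+O(\varepsilon)$ and $x=O(1)$. The torque is proportional to $i_q=-I\cos\varphi$. Its time average is $O(\varepsilon)$, since $\varepsilon\dot\varphi=-1+O(\varepsilon)$.

(b) Here $|r|>|\mu|$, and both $r$ and $\mu$ are negative. Let $\Delta=(|r|-|\mu|)/4$, and consider the region $\big|\rho-|r|\big|\le2\Delta$, $\nu\ge\nu_0$. In this region $M\ge2\Delta$. For large $\nu_0$, Eq. (6) shows that $\dot\nu$ lies between two positive multiples of $\nu$. The variable

$$\tilde\rho=\rho-\frac{M\sin\varphi}{\rho\nu}$$

satisfies $\tilde\rho=\rho+O(1/\nu)$ and $\dot{\tilde\rho}=|r|-\tilde\rho+O(1/\nu)$, uniformly in the region. For large $\nu_0$, the open subset where $\big|\tilde\rho-|r|\big|<\Delta$ and $\nu>\nu_0$ is thus forward invariant. In it, $\nu\to+\infty$. ∎

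### Proof of Corollary 1

Take as the state $\hat\omega_e$ and the vector $\hat e+l_2\delta_Li$, expressed in the rotor frame. The vector field is locally Lipschitz in the state and in $(\omega_e,I)$. It contains no derivative of $\omega_e$ or $I$, since the term in $dI/dt$ is parallel to $\hat e$ and drops out of the speed equation.

Let $\mathcal B$ be a compact set containing the initial states and the $\epsilon$-neighborhoods of all operating points. By (8), local exponential stability is uniform over $\mathcal P$. Global convergence, continuous dependence and compactness then give a time $T$ after which every solution with frozen parameters that starts in $\mathcal B$ stays within $\epsilon/2$ of its operating point.

Suppose that the state is in $\mathcal B$ at time $t_0$. For small $\zeta$, independent of $t_0$, Gronwall's inequality shows that it is within $\epsilon$ of the moving operating point on $[t_0+T,t_0+2T]$. Induction over $t_0=0,T,2T,\dots$ completes the proof. ∎
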